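# Forgetting to Track: Warm-Started Belief Propagation Is Bayes-Optimal for Any Number of Drifting Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection in sparse networks is believed to have a hard phase: with many communities, recovery can be statistically possible while belief propagation (BP) fails. For networks whose labels drift, Ghasemian et al. predicted where BP starts to succeed. For a general number of communities, the statistical limit and the optimality of BP have remained open. We treat the drifting network as a filter that forgets at a fixed rate, and show that this rate also bounds how fast its posterior can learn. It follows that BP, given the labels at one initial time, attains the Bayes risk at all later times, in time linear in the number of vertices. This holds in continuous time for any number of communities, any average degree, and any positive connectivity matrix with equal expected degrees. We also characterize the exact detectability threshold without initial labels, and show that warm-started BP reaches it. For many symmetric communities this threshold tends to $2c\lambda=1$, well below the Kesten–Stigum line $c\lambda^2=1$.

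## 1 Introduction

The stochastic block model is a standard test case for the gap between statistics and computation. Efficient algorithms recover communities above the Kesten–Stigum (KS) threshold. With many communities, exhaustive search also succeeds below it, where efficient recovery is conjectured to be impossible (Decelle et al., 2011).

In many networks, memberships change over time. Ghasemian et al. (2016) studied snapshots of average degree $d$ and signal strength $\lambda$, in which each label is kept with probability $\eta$ and otherwise redrawn. The cavity method led them to the dynamic KS threshold
$$d\lambda^2=\frac{1-\eta^2}{1+\eta^2},\tag{1}$$
and they proposed BP as an algorithm of optimal accuracy. However, (1) only describes the local stability of the uninformative solution. With many communities it does not locate the statistical limit, or say whether BP can reach that limit.

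Our focus on tracking under drift follows the study of in-context regression by Qin, Jiang and Zhu (2026). They model a drifting target as a first-order autoregressive process and read gated linear attention as an adaptive filter, whose gate should forget at about the rate of the drift. Drifting labels are autoregressive too, and BP along the timeline of a vertex is such a gated filter. We analyze the exact posterior itself. Started from the truth, it can only learn as fast as it forgets. This excludes the sudden jumps in accuracy that accompany hard phases.

**Contribution: we prove that tracking continuously drifting communities has no hard phase.** Given the initial labels, BP converges to the Bayes posterior for all parameters (Theorem 1). This yields the exact detectability threshold and mutual information rate for the model *without* initial labels (Theorem 2). For symmetric communities we evaluate the threshold within a universal factor, and exactly as their number grows (Theorem 3). We do not resolve whether efficient recovery below (1) is possible without initial labels.

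**Notation** The simplex on $[q]=\{1,\dots,q\}$ is $\mathcal S$, with vertices $e_a$. Unmarked norms are Euclidean. We write $\varphi(x)=(1+x)\log(1+x)-x$. Limits in $n$ are taken with all other parameters fixed.

### 1.1 Related Works

In the static symmetric model, KS is the exact threshold for two communities (Massoulié, 2014; Mossel et al., 2015, 2018) and, by a recent preprint, for three (OpenAI, 2026). It can be crossed inefficiently with more communities (Banks et al., 2016; Abbe and Sandon, 2018). Coja-Oghlan et al. (2018) found the threshold under a convexity condition that covers disassortative models. Kanade et al. (2016) showed that a small fraction of revealed labels permits local recovery below KS when there are many communities.

For the dynamic model, Dall'Amico et al. (2020) gave a finite-horizon version of the prediction (1). Yang et al. (2024) obtained rigorous information limits for two communities in the limit of large degree. Our results allow bounded degree and any number of communities, and need no convexity.

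The closest phenomenon is threshold saturation in spatially coupled codes (Kudekar et al., 2013), also used as a proof technique by Giurgiu et al. (2016). Our proof borrows pinning (Montanari, 2008), the deduction of posterior concentration from free-energy concentration (Barbier and Panchenko, 2022), and the $\chi^2$ form of the less-noisy order (Makur and Polyanskiy, 2018). Its induction resembles the sliding method of Berestycki and Nirenberg (1991).

## 2 Tracking Time-varying Communities

**The dynamic block model** Each vertex $v\in[n]$ has an independent stationary path $\sigma_v:\mathbb R\to[q]$. Its label is redrawn from a law $\pi$ at the times of a rate-one Poisson process, which we call refreshes. Thus
$$\mathbb E[e_{\sigma_v(s+r)}-\pi\mid\sigma_v(s)]=e^{-r}(e_{\sigma_v(s)}-\pi),\qquad r\ge0.$$
Given the paths, each pair $\{u,v\}$ independently produces time-stamped edges as a Poisson process of intensity
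$$\frac cn\,w(\sigma_u(s),\sigma_v(s))\,m(ds).$$

For snapshot spacing $\delta>0$, the time set is $\mathbb T=\delta\mathbb Z$ and $m$ is $\delta$ times counting measure. This is the model of Ghasemian et al. with Poisson edges, $d=c\delta$ and $\eta=e^{-\delta}$. Its slow-drift limit is the case $\delta=0$, where $\mathbb T=\mathbb R$ and $m$ is Lebesgue measure. There (1) becomes $c\lambda^2=1$.

The *symmetric model* has uniform $\pi$ and $w(a,b)=1+\lambda(q\mathbf 1\{a=b\}-1)$. We write $G(a,t]$ for the edges with times in $(a,t]$, and $\sigma(a)$ for all labels at time $a$.

**Definition 1.** For $\delta=0$, let
$$A_n(T)=\frac1T\int_0^T\operatorname{Var}\Big(\mathbb E\big[w(\sigma_1(s),\sigma_2(s))\mid G(0,T]\big]\Big)\,ds.$$
The communities are *detectable* if $\liminf_nA_n(T)>0$ for some $T$, and *undetectable* if $A_n(T)\to0$ for every $T$.

In the symmetric model, this asks whether the edges alone help to decide if two vertices share a community.

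> **Question:** For any number of drifting communities, where is the detectability threshold, and can BP track them optimally down to it?

**Gated belief propagation** The algorithm receives $\sigma(0)$ and $G(0,T]$. Suppose that $v$ has edges at times $s_j$, carrying incoming messages $b_j\in\mathcal S$. Its belief at time $s$ is
$$b(a)\ \propto\ \mathbb E\Big[\mathbf 1\{x(s)=a\}\prod_j(wb_j)(x(s_j))\ \Big|\ x(0)=\sigma_v(0)\Big],\tag{2}$$
where $x$ is a single label path. The message sent along an edge is (2) at the time of that edge, with its own factor omitted. All messages start at $\pi$ and are updated in parallel. Let $b_v^k(s)$ be the belief computed from the messages of round $k-1$.

One forward and one backward pass evaluate (2). Across a gap of length $r$, and then at an edge, the forward pass performs
$$b\leftarrow\pi+e^{-r}(b-\pi),\qquad b\leftarrow\frac{b\odot wb_j}{\langle b,wb_j\rangle}.$$
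This is a gated recursion whose gate equals the autoregressive coefficient. With the edges listed in time order, $k$ rounds take $O(kq^2(n+|G(0,T]|))$ operations.

**The tree recursion** Let $\nu=(\nu^s)_{s\in\mathbb T\cap[0,T]}$ be a family of channels with inputs in $[q]$. The channel $(\Phi\nu)^s$ acts on input $a$ as follows.

1. Draw a path $x$ conditioned on $x(s)=a$, and Poisson times $s_j\in(0,T]$ of intensity $c\,m$.
2. Draw independent child labels $a_j$ with $\Pr(a_j=b\mid x)=w(x(s_j),b)\pi_b$.
3. Output $x(0)$, the times $s_j$, and independent outputs of $\nu^{s_j}$ on the inputs $a_j$.

Let $\nu_0$ have constant output, and put $\nu_k=\Phi\nu_{k-1}$. The *posterior* of a channel always refers to the input law $\pi$.

## 3 Theoretical Analysis of Gated BP for Time-varying Communities

**Assumption 1.** (Equal degrees) The entries of $\pi$ and $w$ are positive, $w$ is symmetric, and $w\pi=\mathbf 1$. Put $\kappa=\min_{a,b}w(a,b)\pi_b$ and $\bar w=\max_{a,b}w(a,b)$.

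This assumption is in force throughout. It prevents the degree of a vertex from revealing its label.

**Theorem 1.** (Bayes optimality) *There is $C=C(c,\kappa,T)$ such that, for every $\delta\ge0$ with $T\in\mathbb T$, every $s\in\mathbb T\cap[0,T]$ and every $k\ge2$,*
$$\limsup_{n\to\infty}\ \mathbb E\big\|b_1^k(s)-\Pr(\sigma_1(s)=\cdot\mid\sigma(0),G(0,T])\big\|^2\le C\Big(\frac1k+\delta\Big).$$
*The same bound holds if the posterior is also conditioned on the whole path $\sigma_2$.*

The proof is in Appendix B. In continuous time the error vanishes as $k\to\infty$, so unlimited computation gives no advantage over BP. The horizon $T$ may be far longer than the lifetime of a label.

**Detectability** Let $\delta=0$. Build the tree recursion with horizon $t$, let $b,b'$ be independent posteriors of $\nu_k^t$, and put
$$J_k(t)=\mathbb E\,\varphi(b^\top wb'-1).$$
This measures what BP knows at time $t$ about the next edge.

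**Theorem 2.** (Exact threshold) *The limit $J_\infty(c)=\lim_{t\to\infty}\lim_{k\to\infty}J_k(t)$ exists and is nondecreasing in $c$. Let $c_*=\inf\{c:J_\infty(c)>0\}$.*

1. *If $c<c_*$, the communities are undetectable.*
2. *If $c>c_*$, they are detectable. Moreover, there is $\beta>0$ such that for every $t$ and all large $k$, BP with horizon $t$ beats the prior guess:*
$$\lim_n\mathbb E\|b_1^k(t)-e_{\sigma_1(t)}\|^2\le\mathbb E\|\pi-e_{\sigma_1(t)}\|^2-\beta.$$
3. *For every $c$, with either $\limsup$ or $\liminf$ as the inner limit,*
$$\lim_{T\to\infty}\lim_{n\to\infty}\frac{I(\sigma;G(0,T])}{nT}=\frac c2\Big(\sum_{a,b}\pi_a\pi_b\,\varphi(w(a,b)-1)-J_\infty(c)\Big).$$

The proof is in Appendix C. Thus communities can be found from scratch by exhaustive search at the same degrees at which BP can keep track of them, apart possibly from $c=c_*$.

**Location of the threshold** We next compare $c_*$ with the KS value $1/\lambda^2$.

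**Theorem 3.** (Symmetric communities) *For $q\ge2$ and $0<\lambda<1$,*
$$\frac{q\log q-q+1}{2\,\varphi(\lambda(q-1))}\le c_*\le\frac{4q\log q}{\varphi(\lambda(q-1))}.$$
*For fixed $\lambda$, we have $c_*\to1/(2\lambda)$ as $q\to\infty$.*

The proof is in Appendix D. The two bounds differ by a factor below $29$. When $\lambda q\le1$ they give $c_*\lambda^2\asymp(\log q)/q$. Tracking then needs fewer edges than KS by a factor of order $q/\log q$.

**Comparison with Spatial Coupling** Spatially coupled codes place a known boundary next to a chain of overlapping subproblems, and decoding spreads from that boundary. Here the drift supplies the chain. Analyses of coupling typically compare BP with an area or potential threshold. We compare it directly with the finite-$n$ posterior, so no formula for the limiting free energy is needed in advance.

## 4 Conclusion

Under continuous drift, forgetting bounds the rate of learning. As a result, warm-started BP is Bayes-optimal and its survival threshold is the detectability threshold.

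Three questions remain. First, our constant $C$ is exponential in $T$, and a bound on the work per edge that is uniform in $T$ would be valuable. Second, for a fixed snapshot spacing we prove optimality only up to $C\delta$. Some loss is expected, since widely spaced snapshots are essentially independent static problems. Third, the least $q$ for which $c_*<1/\lambda^2$ is not determined here.

## Appendix A: Technical Tools Used in the Proofs

Let $\mathcal K$ be the compact set of *tests* $(\rho,f)$, where $\rho\in\mathcal S$ has all entries at least $\kappa$, and $f:[q]\to\mathbb R$ has mean $0$ and variance $1$ under $\rho$. Assumption 1 gives $\pi_b\ge\kappa$, so $\rho=\pi$ is allowed. For a channel $X\to Y$ with posterior $p$, define
$$V=\mathbb E_\rho\big(\mathbb E_\rho[f(X)\mid Y]\big)^2=\mathbb E_\pi\,\psi(p),\qquad \psi(p)=\frac{(\sum_af_a\rho_ap_a/\pi_a)^2}{\sum_a\rho_ap_a/\pi_a}.$$
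The function $\psi$ is convex and $1$-homogeneous on $\mathbb R_+^q$. Its partial derivatives are at most $3\kappa^{-2}$ in absolute value. By Jensen's inequality, processing the output cannot increase $V$.

We write $\mu\preceq\nu$ if $V(\mu^s)\le V(\nu^s)$ for all tests and all $s\in\mathbb T\cap[0,T]$.

**Lemma 1.** *The pairs $(\sigma_v(s),b_v^k(s))$, $v=1,2$, converge in law to independent copies of the input and posterior of $\nu_k^s$.*

*Proof.* Explore both neighborhoods breadth first, revealing each path when its vertex is found. An undiscovered vertex meets $v$ in $ds$, carrying label $b$, with probability $(1+O(1/n))\frac cnw(\sigma_v(s),b)\pi_b\,m(ds)$. The total intensity tends to $c\,m(ds)$, whatever $\sigma_v$ is.

The explored size is tight, and collisions have probability $o(1)$. Poisson approximation therefore couples the exploration with two independent trees. On a tree, a child output with posterior $b$ has likelihood ratio $(wb)(a)$ given the parent label $a$. Bayes' rule is then (2). ∎

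A vertex is *pinned* if its entire path is revealed. Fix a set of pinned vertices and an unpinned vertex $v$. Let $\mu^s_{a,t}$ be the channel from $\sigma_v(s)$ to $\sigma(a)$, $G(a,t]$ and the pinned paths.

**Lemma 2.** (Forgetting bounds learning) *Let $L=6\kappa^{-2}$. For every $n$ and all $a,s,t,\Delta\in\mathbb T$ with $s,t\ge a$ and $\Delta\ge0$,*
$$V(\mu^s_{a,t})\le V(\mu^s_{a,t+\Delta})\le V(\mu^s_{a-\Delta,t})+L\Delta\le V(\mu^s_{a,t})+L\Delta.$$

*Proof.* The first inequality adds data.

For the second, stationarity gives $V(\mu^s_{a,t+\Delta})=V(\mu^{s-\Delta}_{a-\Delta,t})$. The labels $\sigma_v(s-\Delta)$ and $\sigma_v(s)$ differ with probability at most $\Delta$. Their posteriors given the same data are thus within $2\Delta$ in expected $\ell_1$ distance. Now use the derivative bound on $\psi$.

For the third, condition on the output of $\mu^s_{a,t}$. By the Markov property, $\sigma(a-\Delta)$ and $G(a-\Delta,a]$ are then independent of $\sigma_v(s)$. So $\mu^s_{a-\Delta,t}$ is a processed version of $\mu^s_{a,t}$. ∎

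Let $\Phi^\varepsilon$ be $\Phi$ with the output $x(0)$ erased independently with probability $\varepsilon$.

**Lemma 3.** (Strict monotonicity) *Let $g=\kappa e^{-(c+2)T}$. If $\mu\preceq\nu$, then for all tests and all $s\in\mathbb T\cap[0,T]$,*
$$V((\Phi^\varepsilon\mu)^s)\le V((\Phi\nu)^s)-\varepsilon g.$$

*Proof.* Give the input $X$ the law $\rho$. Condition on the edge times and the erasure indicator, which are independent of $X$. We replace the child channels one at a time.

Let $X_j,Y_j$ be the input and output of one child, and let $Z$ denote all other outputs. Given $Z$, the law of $X_j$ is a mixture of the vectors $(w(a,b)\pi_b)_b$, so its entries are at least $\kappa$. Also
$$\mathbb E[f(X)\mid Z,Y_j]=\mathbb E[f_Z(X_j)\mid Z,Y_j],\qquad f_Z(b)=\mathbb E[f(X)\mid Z,X_j=b].$$
After centering and scaling, a nonconstant $f_Z$ is a test for this conditional law. The replacement therefore cannot decrease $V$, and $\Phi^\varepsilon\mu\preceq\Phi^\varepsilon\nu$.

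Undoing the erasure cannot decrease $V$ either. With probability $\varepsilon e^{-cT}$ there is an erasure and no child. On this event the gain is
$$\sum_b\frac{(e^{-s}\rho_bf_b)^2}{\Pr(x(0)=b)}\ge\kappa e^{-2T}.\qquad∎$$

For the next two lemmas, fix a positive $h\in\mathbb T$ and finitely many horizons $t\in\mathbb T\cap[0,T]$. Pin the vertices $1,\dots,r$. Let $D$ be the output of $\mu^s_{-h,t}$ with vertex $n$, its label and its edges deleted. For unpinned $u<n$, put $p_u(s)=\Pr(\sigma_u(s)=\cdot\mid D)$, and let $\tilde\mu_t^s$ be the channel from $\sigma_u(s)$ to $D$.

**Lemma 4.** (Asymptotic independence) *There is a choice $1\le r=o(n)$ for which the following holds at each of the horizons. Fix $d$, distinct unpinned $u_1,\dots,u_d<n$, and a continuous function $F$ on $[-h,T]^d\times\mathcal S^d$. Let $p_i'$ be independent, with the same marginal laws as $p_{u_i}(s_i)$. Then both*
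$$\text{(a)}\quad\mathbb E\Big\|\operatorname{Law}\big((\sigma_{u_i}(s_i))_i\mid D\big)-\bigotimes_ip_{u_i}(s_i)\Big\|_1,$$
$$\text{(b)}\quad\big|\mathbb EF\big((s_i,p_{u_i}(s_i))_i\big)-\mathbb EF\big((s_i,p'_i)_i\big)\big|$$
*tend to zero in $L^1(m^{\otimes d})$ on $(-h,T]^d$.*

*Proof.* **Choice of $r$.** Let $\ell=\lceil n^{2/3}\rceil$ and $K=\lfloor n^{1/6}\rfloor$. The sum over horizons of $\int\mathbb E\|p_{n-1}(s)\|^2m(ds)$ is bounded and nondecreasing in $r$. For some $r\in\{\ell,2\ell,\dots,K\ell\}$, pinning $\ell$ more vertices raises it by $O(1/K)$. Fix this $r$.

Martingale orthogonality and exchangeability now give functions $\zeta_n$ with $\int\zeta_n\,dm\to0$ such that
$$\mathbb E\|\Pr(\sigma_u(s)=\cdot\mid D,Z)-p_u(s)\|^2\le\zeta_n(s).\tag{3}$$
This holds whenever $Z$ is generated from the paths of at most $\ell$ other specified vertices and independent randomness. Revealing the labels in (a) one at a time bounds (a) by $\sum_i\sqrt{q\zeta_n(s_i)}$.

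**Concentration.** For continuous $\chi:\mathcal S\to\mathbb R$, let $\bar\chi(s)$ be the average of $\chi(p_u(s))$ over unpinned $u<n$. We claim that
$$\int\mathbb E|\bar\chi(s)-\mathbb E\bar\chi(s)|\,m(ds)\to0.\tag{4}$$

First take $\chi(p)=H(\langle y,p\rangle)$, where $H$ is binary entropy and $y\in[\frac14,\frac34]^q$. For $\ell$ unpinned vertices $u$, draw bits $B_u$ with means $y(\sigma_u(s))$, and put $\Lambda=-\log\Pr(B\mid D)$.

The chain rule writes $\Lambda$ as a sum of $\ell$ bounded terms. Given $D$ and the earlier bits, each term has mean $\chi$ of the current posterior. By (3), and by the variance bounds for martingales and for sampling without replacement,
$$\mathbb E|\Lambda/\ell-\bar\chi(s)|=O\big(\ell^{-1/2}+\zeta_n(s)^{1/2}\big).$$
Since $\sqrt n/\ell\to0$, it suffices to prove $\operatorname{Var}\Lambda=O(n)$.

Write $\Lambda=\log\mathcal Z-\log\mathcal Z_B$, where
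$$\mathcal Z=\int\prod_{\text{edges }(u,v,s')}w(x_u(s'),x_v(s'))\ \exp\Big(-\frac cn\sum_{u<v}\int_{(-h,t]}w(x_u,x_v)\,dm\Big)\prod_u\Pi_u(dx_u).$$
Here $\Pi_u$ is the path law given $\sigma_u(-h)$, or a point mass if $u$ is pinned. The integral $\mathcal Z_B$ also includes the likelihoods of the bits.

Generate the edges by thinning independent Poisson processes of intensity $(c\bar w/n)m$ with uniform marks. The independent inputs are one marked process per pair, and one path and one uniform variable per vertex.

- Resampling a pair changes each logarithm by at most a constant times the number of old and new points. This has second moment $O(1/n)$.
- Resampling a vertex $u$ changes $\Pi_u$, at most one bit, and at most $N_u$ edges, where $N_u$ counts the unthinned points at $u$. Varying $x_u$ alone changes the integrand by a factor $e^{O(1+N_u)}$. So each logarithm changes by $O(1+N_u)$, which has bounded second moment.

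The Efron–Stein inequality gives $\operatorname{Var}\Lambda=O(n)$.

These functions $\chi$ have dense span in $C(\mathcal S)$. Indeed, suppose that a signed measure annihilates them all. Put $y=y_0\mathbf 1+zy'$, and differentiate $j$ times at $z=0$, choosing $y_0\in(\frac14,\frac34)$ with $H^{(j)}(y_0)\ne0$. The measure then annihilates every $\langle y',p\rangle^j$, so it is zero. This proves (4) for all $\chi$.

By exchangeability,
$$\mathbb E\prod_i\chi_i(p_{u_i}(s_i))=\mathbb E\prod_i\bar\chi_i(s_i)+O(1/n).$$
Hence (4) gives (b) for product functions. The Stone–Weierstrass theorem extends it to every $F$. ∎

**Lemma 5.** (Cavity inequality) *With this $r$ and $\varepsilon=e^{-ch}(1-e^{-h})$, at each of the horizons,*
$$V(\mu^s_{-h,t})\le V((\Phi^\varepsilon\tilde\mu_t)^s)+o(1),$$
*uniformly over tests and $s\in\mathbb T\cap[0,T]$.*

*Proof.* Take vertex $n$ as the target. The data are $D$, $\sigma_n(-h)$, and the edges $(u_i,s_i)_{i\le d}$ at $n$. Let $Q$ be the law under which these edges instead have intensity $(c/n)m$ per neighbor, independently of everything else. Then
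$$\frac{dP}{dQ}=e^{-U}\prod_{i\le d}w(\sigma_n(s_i),\sigma_{u_i}(s_i)),\qquad U=\frac cn\sum_{u<n}\int_{(-h,t]}\big(w(\sigma_n,\sigma_u)-1\big)\,dm.$$
By homogeneity, $V(\mu^s_{-h,t})=\mathbb E_Q\psi(\mathcal L)$, where
$$\mathcal L_a=\mathbb E_Q\Big[\mathbf 1\{\sigma_n(s)=a\}\frac{dP}{dQ}\ \Big|\ \text{data}\Big].$$

Given $\sigma_n$, the summands of $U$ are independent, bounded and centered. So $U$ is bounded and tends to zero in probability. With $Q$-probability $1-o(1)$, the $u_i$ are distinct and unpinned. Since $d$ is Poisson with bounded mean, $\bar w^d$ is uniformly integrable, and we may treat each $d$ separately. Lemma 4(a) gives, in $L^1(Q)$,
$$\mathcal L_a=\mathbb E\Big[\mathbf 1\{x(s)=a\}\prod_i(wp_{u_i}(s_i))(x(s_i))\ \Big|\ x(-h)=\sigma_n(-h)\Big]+o(1).$$

The expectation over $x$ is continuous in the times and the vectors $p_{u_i}(s_i)$. By Lemma 4(b), replacing these vectors by independent copies changes $\mathbb E_Q\psi(\mathcal L)$ by $o(1)$. The error is uniform in $s$ and the test, by equicontinuity and compactness.

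The resulting quantity is $V$ of a tree channel. That channel outputs $x(-h)$ and children at Poisson times $s_i\in(-h,t]$, observed through $\tilde\mu_t^{s_i}$.

It remains to simulate this channel from $\Phi^\varepsilon\tilde\mu_t$. Discard the children after time $t$. Generate the outputs on $[-h,0]$ by running the path backwards from $x(0)$. With probability $\varepsilon$, independently of $x(0)$, this stretch has no child and contains a refresh. Its output is then a fresh draw from $\pi$, so $x(0)$ is not needed. Use this branch when $x(0)$ is erased, and the complementary branch otherwise. ∎

## Appendix B: Proof of Theorem 1

Let $\Delta$ be the least element of $\mathbb T$ with $\Delta\ge T/(k-1)$, and put
$$h=\lceil4Le^c/g\rceil\,\Delta.$$
We prove the bound $Lh$, which is at most $C(1/k+\delta)$. It is trivial if $h>1$. Otherwise $\varepsilon=e^{-ch}(1-e^{-h})\ge e^{-c}h/2$, so $\varepsilon g\ge2L\Delta$.

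Take the horizons $t_j=\min(j\Delta,T)$ for $0\le j\le k-1$, and pin vertices as in Lemma 4. We claim that, for all large $n$,
$$\mu_{-h,t_j}\preceq\nu_{j+1}.\tag{5}$$

For $j=0$, the data are independent of $\sigma_v(s)$ given $\sigma_v(0)$, and $\nu_1$ reveals the latter. So (5) holds.

Suppose that it holds for $j$. Deleting a vertex removes data, so $\tilde\mu_{t_j}\preceq\nu_{j+1}$. Lemmas 2, 5 and 3 give, in that order,
$$\begin{aligned}
V(\mu^s_{-h,t_{j+1}})&\le V(\mu^s_{-h,t_j})+L\Delta\\
&\le V((\Phi^\varepsilon\tilde\mu_{t_j})^s)+L\Delta+o(1)\\
&\le V(\nu_{j+2}^s)-\varepsilon g+L\Delta+o(1).
\end{aligned}$$
The error is uniform and $\varepsilon g\ge2L\Delta$, so (5) holds for $j+1$.

Since $t_{k-1}=T$, another application of Lemma 2 yields
$$V(\mu^s_{0,T})\le V(\mu^s_{-h,T})+Lh\le V(\nu_k^s)+Lh.$$
Take $\rho=\pi$, and let $f$ be the standardized indicator of label $a$. Multiply by $\pi_a(1-\pi_a)$ and sum over $a$. The posteriors $p$ of $\mu^s_{0,T}$ and $b$ of $\nu_k^s$ satisfy
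$$\mathbb E\|p\|^2\le\mathbb E\|b\|^2+Lh.$$

Removing pins only lowers the left side, and $r\ge1$. By exchangeability, the inequality therefore holds when $p$ is either posterior in the theorem. The belief $b_1^k(s)$ is a function of the conditioning data. Orthogonality and Lemma 1 give
$$\begin{aligned}
\mathbb E\|b_1^k(s)-p\|^2&=\mathbb E\|b_1^k(s)-e_{\sigma_1(s)}\|^2-\mathbb E\|p-e_{\sigma_1(s)}\|^2\\
&=(1-\mathbb E\|b\|^2)-(1-\mathbb E\|p\|^2)+o(1)\le Lh+o(1).\qquad∎
\end{aligned}$$

## Appendix C: Proof of Theorem 2

Let $W_t=w(\sigma_1(t),\sigma_2(t))$, and now let $Q$ be the edge law with $w\equiv1$. We use the standard likelihood and innovation formulas for counting processes (Brémaud, 1981), in the following form. If $Z$ is independent of $G$ given the paths, then
$$\mathbb E\,\mathrm{KL}(P_{G(0,T]\mid Z}\,\|\,Q)=\frac{c(n-1)}2\int_0^T\mathbb E\,\varphi\big(\mathbb E[W_t\mid Z,G(0,t]]-1\big)\,dt.\tag{6}$$
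Denote the integrand by $J_n^{\rm warm}(t)$ when $Z=\sigma(0)$, and by $J_n^{\rm cold}(t)$ when $Z$ is constant. On $[-1,\bar w-1]$ we have $x^2/(2\bar w)\le\varphi(x)\le x^2$.

**The limit.** Condition first on $\sigma_2$, and apply both statements of Theorem 1 with $s=T=t$. This gives
$$\limsup_n\mathbb E\Big(\mathbb E[W_t\mid\sigma(0),G(0,t]]-b_1^k(t)^\top wb_2^k(t)\Big)^2=O(1/k).$$
By Lemma 1, $\limsup_n|J_n^{\rm warm}(t)-J_k(t)|=O(k^{-1/2})$. Hence $\lim_nJ_n^{\rm warm}(t)$ and $\lim_kJ_k(t)$ exist and are equal. Call their value $J(t)$.

By stationarity and the Markov argument of Lemma 2, $J_n^{\rm warm}$ is nonincreasing in $t$. By thinning the edges, it is nondecreasing in $c$. So $J(t)$ decreases to a limit $J_\infty(c)$, which is nondecreasing in $c$.

**Removing the initial labels.** The warm and cold versions of (6) differ by $I(\sigma(0);G(0,T])\le n\log q$. Thus
$$0\le\int_0^T\big(J_n^{\rm warm}-J_n^{\rm cold}\big)\,dt\le\frac{2n\log q}{c(n-1)}.\tag{7}$$
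For $t'\ge t$, stationarity and Jensen's inequality give $J_n^{\rm cold}(t)\le J_n^{\rm cold}(t')\le J_n^{\rm warm}(t')$. Let $n\to\infty$ and then $t'\to\infty$. With (6), we obtain
$$\limsup_n\frac1n\mathrm{KL}(P_{G(0,T]}\,\|\,Q)\le\frac{cT}2J_\infty(c).\tag{8}$$

**Part 1.** Choose $c<c_1<c_*$. By (8), the divergence at degree $c_1$ is $o(n)$. Split the edges at random into streams $G$ and $G'$ of degrees $c$ and $c_1-c$. This leaves the divergence unchanged.

Apply the chain rule, and then (6) to $G'$ with $Z=G(0,T]$. By Jensen's inequality, the divergence is at least
$$\frac{(c_1-c)(n-1)}2\int_0^T\mathbb E\,\varphi\big(\mathbb E[W_t\mid G(0,T]]-1\big)\,dt\ge\frac{(c_1-c)(n-1)T}{4\bar w}A_n(T).$$
Hence $A_n(T)\to0$.

**Part 2.** We have $A_n(T)\ge\frac1T\int_0^TJ_n^{\rm cold}\,dt$. By (7),
$$\liminf_nA_n(T)\ge J_\infty(c)-\frac{2\log q}{cT},$$
which is positive for large $T$.

Next, $b^\top wb'-1=(b-\pi)^\top w(b'-\pi)$, so
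$$J_k(t)\le\|w\|_{\rm op}^2\big(\mathbb E\|b-\pi\|^2\big)^2.\tag{9}$$
For large $k$ the left side is at least $J_\infty(c)/2$. By Lemma 1, $\mathbb E\|b-\pi\|^2$ is the limiting improvement of BP over the prior guess. This gives a $\beta$ independent of $t$.

**Part 3.** Use
$$I(\sigma;G)=\mathbb E\,\mathrm{KL}(P_{G\mid\sigma}\|Q)-\mathrm{KL}(P_G\|Q),$$
and evaluate both terms by (6). By (7), every limit point of $\frac1T\int_0^TJ_n^{\rm cold}$ is within $2\log q/(cT)$ of $\frac1T\int_0^TJ$. The latter tends to $J_\infty(c)$. ∎

## Appendix D: Proof of Theorem 3

The two bounds adapt the static arguments of Gu and Polyanskiy (2023) and Banks et al. (2016). The role of percolation for large $q$ goes back to Mossel (2001).

For $0<z<1$, the ratio of the second derivatives of $\varphi(zx)$ and $\varphi(x)$ is $z^2(1+x)/(1+zx)$, which increases in $x$. Both functions and their first derivatives vanish at $0$. By the monotone form of l'Hôpital's rule, $\varphi(zx)/\varphi(x)$ is at most $z^2$ on $[-1,0)$, and is increasing and at least $z^2$ on $(0,\infty)$.

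**Lower bound.** Put $\theta=\varphi(\lambda(q-1))/\varphi(q-1)$. Since $\mathrm{KL}(p\|\pi)=\frac1q\sum_a\varphi(qp_a-1)$, we get
$$\mathrm{KL}(\lambda p+(1-\lambda)\pi\,\|\,\pi)\le\theta\,\mathrm{KL}(p\|\pi).$$
So a child's output carries at most $\theta$ times as much information about its parent's label as about its own.

Let $I_k(s)$ be the mutual information of $\nu_k^s$. Reveal the refresh times of the root, which are independent of its input. Only outputs attached within the refresh interval containing $s$ are then informative. They are conditionally independent given the input, so their information is subadditive. Therefore
$$I_k(s)\le e^{-s}\log q+c\theta\int_0^Te^{-|s-r|}I_{k-1}(r)\,dr.$$

If $2c\theta<1$, choose $\alpha\in(0,1)$ with $\theta'=2c\theta/(1-\alpha^2)<1$. Induction gives $I_k(s)\le e^{-\alpha s}\log q/(1-\theta')$ for all $k$ and $T$. Pinsker's inequality and (9) give $J_\infty=0$. Thus $c_*\ge1/(2\theta)$, which is the stated bound. Convexity gives $\theta\le\lambda$, so also $c_*\ge1/(2\lambda)$.

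**Upper bound.** Given $\sigma(T/2)$, the mean intensity of a pair is $c/n$ times
$$1+\lambda e^{-2|s-T/2|}\big(q\mathbf 1\{\sigma_u(T/2)=\sigma_v(T/2)\}-1\big).$$
Let $R$ be the Poisson law with these intensities. The conditional divergence from $Q$ is at least $\mathbb E\log(dR/dQ)$. Removing the conditioning costs at most $n\log q$. Keeping only pairs with equal labels, we obtain
$$\mathrm{KL}(P_{G(0,T]}\|Q)\ge\frac{c(n-1)}{2q}\,\varphi(\lambda(q-1))\int_0^Te^{-4|s-T/2|}\,ds-n\log q.$$
The integral tends to $1/2$. If $c>4q\log q/\varphi(\lambda(q-1))$, the right side is $\Omega(n)$ for large $T$. Then (8) gives $J_\infty(c)>0$.

**Many communities.** Suppose that $2c\lambda>1$. Divide $[0,T]$ into $N$ equal cells, choosing $T$ and $N$ so that
$$c\lambda e^{-2T/N}(2-2/T)>1.$$
For each refresh interval of each vertex, call the union of the cells it contains a *segment*, if that union is nonempty. Its type is the corresponding grid interval $I$. Let $z_I$ be the expected number of segments of type $I$ per vertex. It does not depend on $q$.

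Fix a label. With high probability it has $(z_I+o(1))n/q$ segments of type $I$. Given the paths and refreshes, pairs of these segments receive independent Poisson numbers of edges, with means at least $c\lambda q|I\cap I'|/n$. Thin them to exactly these means.

The matrix $(c\lambda|I\cap I'|z_{I'})$ has the same spectral radius as the operator on $L^2[0,T]$ with kernel
$$c\lambda\sum_Iz_I\mathbf 1_I(s)\mathbf 1_I(r)\ge c\lambda e^{-|s-r|-2T/N}.$$
Testing on a constant function shows that this radius exceeds one.

A finite-type random graph with independent edges, whose limiting mean matrix has spectral radius above one, has a component of linear size with high probability (Bollobás et al., 2007, Theorem 3.1). Apply this after reserving a small fraction of the edges. The component contains linearly many segments of one type, so the reserved edges add linearly many edges inside it.

Summing over labels, we find $\alpha>0$, independent of $q$, such that the following event $\mathcal E$ has probability $1-o(1)$. There is a family of labeled grid intervals, disjoint at each vertex, for which:

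- each label occupies at most $2n/q$ vertices in each cell;
- the edges joining equally labeled intervals outnumber the intervals by at least $\alpha n$.

There are at most $3^{Nn}$ unlabeled families, since each cell is unused, starts an interval, or continues one. A family of $j$ intervals has $q^j$ labelings. Under $Q$, the edge count of an admissible labeling is Poisson with mean at most $2cTn/q$. By Markov's inequality applied to $q$ raised to this count, it reaches $j+\alpha n$ with probability at most $q^{-j-\alpha n}e^{2cTn}$. Hence
$$Q(\mathcal E)\le\big(3^Ne^{2cT}q^{-\alpha}\big)^n.$$
For large $q$ this is exponentially small, and
$$\mathrm{KL}(P_{G(0,T]}\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2=\Omega(n).$$
By (8), $c_*\le c$. Together with $c_*\ge1/(2\lambda)$, this proves the limit. ∎

## References

- E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
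- J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.
- H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 1991.
- B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.
- P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
- A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.
- L. Dall'Amico, R. Couillet and N. Tremblay. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. *NeurIPS*, 2020.
- A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
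- A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.
- A. Giurgiu, N. Macris and R. Urbanke. Spatial coupling as a proof technique and three applications. *IEEE Trans. Inf. Theory*, 2016.
- Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Comm. Math. Phys.*, 2023.
- V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.
- S. Kudekar, T. Richardson and R. Urbanke. Spatially coupled ensembles universally achieve capacity under belief propagation. *IEEE Trans. Inf. Theory*, 2013.
- A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.
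- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.*, 2001.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, 2026.
- Z. Qin, J. Jiang and Z. Zhu. Learning to adapt: in-context learning beyond stationarity. *ICLR*, 2026. arXiv:2604.10946.
- X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. Preprint, 2024.
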